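\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Vcal}{\mathcal{V}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\title{Risk Bounds for the Large Margin Distribution Machine\\ in Its Own Metric}
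\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Large margin Distribution Machine (LDM) adds the margin mean and variance to the objective of the support vector machine (SVM), and thereby works in a metric estimated from the training set. Its original guarantee, a leave-one-out bound on the expected error, treats this metric as fixed. We show that the bound is false whenever the mean or the variance term is present, repair it, and then prove a \textit{high-probability} bound in the same sample-dependent metric. The new bound holds for every kernel, distribution and parameter setting, and needs no dimension term and no logarithm of the sample size $m$. For the estimation of the metric it charges an example of leverage $\ell$ at most $e^{2-1/(4\ell)}$, which is optimal up to the constant in the exponent. It contains the sharp margin bound for hard-margin SVM as a special case. On an explicit distribution it certifies risk $O(1/m)$ for LDM, while Euclidean margin bounds are vacuous and SVM has risk $\Omega(1/\ln^2 m)$.
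\end{abstract}

\section{Introduction}

The Large margin Distribution Machine (LDM) of Zhang and Zhou \cite{ZZ13} is a variant of the support vector machine (SVM) \cite{CV95} that rewards a large margin mean and penalizes the margin variance. It was motivated by the margin theory of boosting \cite{GZ13}. The variance term replaces the Euclidean geometry of SVM by a metric built from the sample covariance, and the main theoretical result of \cite{ZZ13}, their Theorem 3, is a leave-one-out bound on the expected error in this metric.

For SVM, the passage from expectation to high probability took a long time. Leave-one-out bounds are classical \cite{JH99,VC00}. Larsen and Schalburg \cite{LS25} determined the optimal margin bound that is uniform over all halfspaces, and it necessarily carries a logarithm. Recently, Hanneke and Kontorovich \cite{HK26} proved that the hard-margin SVM solution $\bw$ on $m$ examples of radius $r$ has risk $O((r^2\|\bw\|^2+\ln(1/\delta))/m)$ with probability $1-\delta$. Both results use a norm fixed before the data are seen, so neither measures the gain from the metric of LDM. Counting support vectors \cite{CG21} does not help either, because every example enters the margin mean and variance.

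In this paper, we bound the risk of LDM in its own metric. We first show that the bound of \cite{ZZ13} fails for every parameter setting other than plain SVM (Theorem \ref{thm:false}), and we supply the missing terms (Theorem \ref{thm:exp}). Our main result (Theorem \ref{thm:main}) is a high-probability bound computed from the margin, the influence and the leverage of each training example. Its key ingredient is a dimension-free lower bound on the probability that random deletion of examples preserves half of the metric. We then prove that the dependence on leverage has the optimal form (Theorem \ref{thm:lower}), and that the bound can lie below the true risk of SVM by a factor of order $m/\ln^2 m$ (Theorem \ref{thm:sep}).

Section 2 recalls LDM and examines its original bound. Section 3 develops the new bounds, and Section 4 tests them on explicit distributions. Related work is reviewed in Section 5, and Section 6 closes the paper.

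\section{Preliminaries}

Let $(\bx_1,y_1),\dots,(\bx_m,y_m)$, $m\ge2$, be i.i.d.\ examples with labels in $\{+1,-1\}$, and let $\phi$ be a feature mapping into a separable Hilbert space. Write $\bz=y\phi(\bx)$ and $[m]=\{1,\dots,m\}$. The risk of a predictor $\bw$ is $R(\bw)=\Pr[\bw^\top\bz\le0]$. Its margins, their mean and their variance are
\[
\gamma_i=\bw^\top\bz_i,\qquad \bar\gamma=\frac1m\sum_{i=1}^m\gamma_i,\qquad \sigma^2=\frac1m\sum_{i=1}^m(\gamma_i-\bar\gamma)^2 .
\]
Given $\lambda_1,\lambda_2\ge0$ and $C>0$, LDM solves
\begin{equation}\label{eq:ldm}
\min_{\bw}\ \ \frac12\|\bw\|^2+2\lambda_1\sigma^2-\lambda_2\bar\gamma+C\sum_{i=1}^m(1-\gamma_i)_+ .
\end{equation}
This is the objective optimized in \cite{ZZ13}, and it is soft-margin SVM when $\lambda_1=\lambda_2=0$. All computations below take place in the span of finitely many examples, so we use matrix notation, with $\|\bv\|_{\bM}^2=\bv^\top\bM\bv$.

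Put $\kappa=4\lambda_1/m$, $\nu=\lambda_2/m$, $\bar\bz=\frac1m\sum_i\bz_i$, and
\[
\bQ=\bI+\kappa\sum_{i=1}^m(\bz_i-\bar\bz)(\bz_i-\bar\bz)^\top,\qquad
h_{ij}=\bz_i^\top\bQ^{-1}\bz_j,\qquad h=\max_i h_{ii}.
\]
The matrix $\bH=[h_{ij}]$ is the Hessian of the dual problem. A pair $(\bw,\ba)$ with $\ba\in[0,C]^m$ is primal and dual optimal if and only if
\begin{equation}\label{eq:kkt}
\bQ\bw=\sum_{i=1}^m(\alpha_i+\nu)\bz_i,\qquad \alpha_i=C\ \text{ if }\gamma_i<1,\qquad \alpha_i=0\ \text{ if }\gamma_i>1 .
\end{equation}
With $I_1=\{i:0<\alpha_i<C\}$ and $I_2=\{i:\alpha_i=C\}$, Theorem 3 of \cite{ZZ13} asserts that
\begin{equation}\label{eq:zz}
E[R]\le\frac{E\big[h\sum_{i\in I_1}\alpha_i+|I_2|\big]}{m}.
\end{equation}
Its proof identifies the deletion of example $i$ with the constraint $\alpha_i=0$. That constraint leaves the example inside $\bQ$ and inside the margin mean, and the difference matters.

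\begin{theorem}\label{thm:false}
For every $m\ge2$, $C>0$ and $(\lambda_1,\lambda_2)\ne(0,0)$, there is a distribution for which the right-hand side of (\ref{eq:zz}) is at most $2/m$, while LDM trained on at most $m$ examples always has risk at least $0.9$.
\end{theorem}

\begin{proof}
Let $\bz=r\be_J$, where $J$ is uniform on $[d]$, the $\be_j$ are orthonormal and $r^2>1/C$. The solution lies in the span of the training examples, so its risk is at least $1-m/d$.

Suppose that the $m$ examples are distinct. Then $\bQ\bar\bz=\bar\bz$ and $\bQ(\bz_i-\bar\bz)=(1+\kappa r^2)(\bz_i-\bar\bz)$. Hence (\ref{eq:kkt}) is solved by $\alpha_i=(r^{-2}-\nu)_+$ and $\bw=\max\{r^{-2},\nu\}\sum_i\bz_i$. The dual solution is unique because $\bH\succ0$. We have $I_2=\emptyset$ and
\[
h\sum_i\alpha_i=(1-\nu r^2)_+\Big(1+\frac{m-1}{1+\kappa r^2}\Big).
\]
Since $\kappa>0$ or $\nu>0$, we can fix $r$ so that this is at most $3/2$. A repeated example occurs with probability at most $m^2/d$, and the numerator in (\ref{eq:zz}) never exceeds $m(r^2C+1)$. Taking $d$ large completes the proof.
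\end{proof}

The failure does not depend on counting a zero score as an error. If $y$ is a fair coin independent of $\bz$, predicting a fixed label at score zero only halves the risk.

\section{Risk Bounds for LDM}

We begin by writing LDM as a sum over examples, which leads to the correct leave-one-out bound. We then prove two lemmas on deleting many examples at once, and combine them into the main theorem.

\subsection{Formulation}

For a solution $(\bw,\ba)$, define the \textit{leverage} and the \textit{influence} of example $i$ by
\begin{equation}\label{eq:scores}
\ell_i=\frac1m+\kappa\|\bz_i-\bar\bz\|_{\bQ^{-1}}^2,\qquad
a_i=(\alpha_i+\nu)h_{ii}+|\gamma_i-\bar\gamma|\sqrt{\kappa\,\ell_i\,h_{ii}} .
\end{equation}
When $\lambda_1=0$ no metric is estimated, and we set $\ell_i=0$ instead. Both quantities can be computed from $\bH$ and $\ba$ without retraining.

Since $m\sigma^2=\min_\mu\sum_i(\gamma_i-\mu)^2$, we treat the centre $\mu$ as an extra variable. Let
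\[
\bo=(\bw,\mu),\qquad \bu_i=(\bz_i,0),\qquad \bv_i=\sqrt\kappa\,(\bz_i,-1).
\]
When $\lambda_1=0$ the last coordinate is omitted. For a set $A$ of examples, define
\begin{gather*}
f_i(\bo)=\tfrac12(\bv_i^\top\bo)^2-\nu\,\bu_i^\top\bo+C(1-\bu_i^\top\bo)_+,\\
F_A(\bo)=\tfrac12\|\bw\|^2+\sum_{i\in A}f_i(\bo),\qquad
\bM_A=\diag(\bI,0)+\sum_{i\in A}\bv_i\bv_i^\top .
\end{gather*}
The numbers $\kappa,\nu,C$ stay fixed as $A$ varies. Problem (\ref{eq:ldm}) is equivalent to minimizing $F_{[m]}$. The function $F_A(\bo)-\frac12\bo^\top\bM_A\bo$ is convex, so
\begin{equation}\label{eq:mono}
(\bg-\bg')^\top(\bo-\bo')\ge\|\bo-\bo'\|^2_{\bM_A}\qquad\text{for }\bg\in\partial F_A(\bo),\ \bg'\in\partial F_A(\bo').
\end{equation}

\begin{lemma}\label{lem:form}
Let $(\bw,\ba)$ satisfy (\ref{eq:kkt}), let $\bo=(\bw,\bar\gamma)$ and $\bM=\bM_{[m]}$. Then $\bM\succ0$, and there are $\bg_i\in\partial f_i(\bo)$ such that $-\sum_{i\in V}\bg_i\in\partial F_{[m]\setminus V}(\bo)$ for every $V\subseteq[m]$, and
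\[
\|\bv_i\|^2_{\bM^{-1}}=\ell_i\le1,\qquad \|\bu_i\|_{\bM^{-1}}\|\bg_i\|_{\bM^{-1}}\le a_i .
\]
\end{lemma}

\begin{proof}
Take $\bg_i=\sqrt\kappa(\gamma_i-\bar\gamma)\bv_i-(\alpha_i+\nu)\bu_i$. By (\ref{eq:kkt}), $\bg_i\in\partial f_i(\bo)$ and $(\bw,0)+\sum_i\bg_i=\bm0$, which gives the claim about $V$. If $\kappa=0$, then $\bM=\bQ=\bI$ and the rest is immediate. Otherwise, for any $\bo'=(\bw',\mu')$ put $s=\mu'-\bar\bz^\top\bw'$. In the coordinates $(\bw',s)$,
\[
\|\bo'\|_{\bM}^2=\|\bw'\|_{\bQ}^2+\kappa ms^2,\qquad
\bu_i^\top\bo'=\bz_i^\top\bw',\qquad
\bv_i^\top\bo'=\sqrt\kappa\big((\bz_i-\bar\bz)^\top\bw'-s\big).
\]
Thus $\bM\succ0$, $\|\bu_i\|^2_{\bM^{-1}}=h_{ii}$ and $\|\bv_i\|^2_{\bM^{-1}}=\ell_i$. We have $\ell_i\le1$ because $\bv_i\bv_i^\top\preceq\bM$. The last claim follows from the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $\bw^-$ be LDM trained on $m-1$ examples with the same $\kappa,\nu,C$, and let $D=\sum_i\ell_i$. Then
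\[
E[R(\bw^-)]\le\frac{E\,|\{i:(1-\ell_i)\gamma_i\le a_i\}|}{m}
\le\frac{E\big[h\sum_{i\in I_1}\alpha_i+|I_2|+\lambda_2h+2\sigma\sqrt{\lambda_1hD}+D\big]}{m}.
\]
\end{theorem}

\begin{proof}
Let $\bo+\bd$ minimize $F_{[m]\setminus\{i\}}$. By Lemma \ref{lem:form} and (\ref{eq:mono}),
\[
\bg_i^\top\bd\ge\|\bd\|_{\bM}^2-(\bv_i^\top\bd)^2\ge(1-\ell_i)\|\bd\|_{\bM}^2 ,
\]
so $(1-\ell_i)\|\bd\|_{\bM}\le\|\bg_i\|_{\bM^{-1}}$. A leave-one-out error at $i$ means $\gamma_i\le-\bu_i^\top\bd$, and therefore implies $(1-\ell_i)\gamma_i\le a_i$. Each such error has probability $E[R(\bw^-)]$, which proves the first inequality.

For $i\notin I_2$ we have $\gamma_i\ge1$, so the same condition implies $1\le a_i+\ell_i$. Sum over $i\notin I_2$, and use $\sum_i|\gamma_i-\bar\gamma|\sqrt{\kappa\ell_i}\le\sqrt{\kappa m\sigma^2D}=2\sigma\sqrt{\lambda_1D}$.
\end{proof}

For SVM the three new terms vanish, and the first inequality is the bound of Jaakkola and Haussler \cite{JH99}.

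\subsection{Deleting Many Examples}

A high-probability bound requires control of large deletions. These change both the metric and the predictor, and we treat the two effects separately.

\subsubsection{The Metric}

Let
\[
\pi(\ell)=\min\{1,\ e^{2-1/(4\ell)}\},\qquad \pi(0)=0 .
\]
A random deletion may well destroy the metric in some direction. The next lemma bounds from below the probability that it does not, and stays informative when this probability is exponentially small. The proof is a randomized barrier argument in the spirit of \cite{BSS12,LS15,CMP16}. The exponential form of $\pi$ comes from always processing the vector of smallest current leverage.

\begin{lemma}\label{lem:metric}
Let $\bM\succ0$, $\sum_{i=1}^m\bv_i\bv_i^\top\preceq\bM$ and $\ell_i=\|\bv_i\|^2_{\bM^{-1}}$. Let $V$ contain each $i$ independently with probability $t_i\in[0,1/40]$. Then
\[
\Pr\Big[\sum_{i\in V}\bv_i\bv_i^\top\preceq\tfrac12\bM\Big]\ \ge\ \prod_{i=1}^m(1-t_i)^{\pi(\ell_i)} .
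\]
\end{lemma}

\begin{proof}
We build a second random set $V'$, starting from $V'=\emptyset$ and $\bP=\bM/4$. At each step, select the unprocessed index $i$ with the smallest $s_i=\bv_i^\top\bP^{-1}\bv_i$, breaking ties by index. If $s_i>1/2$, halt and call all unprocessed indices \textit{skipped}. Otherwise process $i$: with probability $t_i$, add $i$ to $V'$ and subtract $\bv_i\bv_i^\top$ from $\bP$; with probability $1-t_i$, add $\frac14\bv_i\bv_i^\top$ to $\bP$. Since $s_i\le1/2$, the matrix $\bP$ stays positive definite. At the end, therefore,
\begin{equation}\label{eq:safe}
\sum_{i\in V'}\bv_i\bv_i^\top\preceq\tfrac14\bM+\tfrac14\sum_{i=1}^m\bv_i\bv_i^\top\preceq\tfrac12\bM .
\end{equation}

We claim that $j$ is skipped with probability at most $\pi(\ell_j)$. A zero vector is never skipped, so let $\bv_j\ne\bm0$. Consider a step that processes $i\ne j$ while $j$ is unprocessed, and let $r=(\bv_i^\top\bP^{-1}\bv_j)^2$. By the Sherman--Morrison formula, adding $c\,\bv_i\bv_i^\top$ to $\bP$ changes $1/s_j$ by
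\[
\frac{c\,x}{1+c\,\tau},\qquad\text{where } x=\frac{r}{s_j^2},\quad \tau=s_i-\frac{r}{s_j}.
\]
The Cauchy--Schwarz inequality and the selection rule give $r\le s_is_j\le s_j^2$. Hence $x\in[0,1]$ and $\tau\in[0,1/2]$. The change is thus at least $-2x$ for $c=-1$, and at least $2x/9$ for $c=1/4$. In conditional expectation, $e^{-1/s_j}$ is multiplied by at most
\[
t_ie^{2x}+(1-t_i)e^{-2x/9}.
\]
This convex function of $x$ equals $1$ at $x=0$, and is at most $(e^2+39e^{-2/9})/40<1$ at $x=1$. So $e^{-1/s_j}$, stopped just before $j$ is processed or when the procedure halts, is a supermartingale. It starts at $e^{-1/(4\ell_j)}$ and ends above $e^{-2}$ if $j$ is skipped. Markov's inequality proves the claim.

Finally, the value $V_0$ of $V'$ determines the whole run, including the skipped indices. Comparing the two sampling rules, for each attainable $V_0$,
\[
\Pr[V=V_0]=\Pr[V'=V_0]\prod_{j\text{ skipped}}(1-t_j).
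\]
Sum over these $V_0$, all of which satisfy (\ref{eq:safe}). By Jensen's inequality, the sum is at least $\prod_j(1-t_j)^{\Pr[j\text{ skipped}]}$, and the claim finishes the proof.
\end{proof}

\subsubsection{The Predictor}

From now on, fix $\epsilon\in(0,1]$, $p\ge1$ and a margin level $\theta>0$, and put $\Lambda=p+\ln(1/\epsilon)$. We keep a set $A$ of examples, use its metric, and count the sets $B$ that are entirely misclassified once deleted. The method of revealing $B$ bit by bit, and paying for entropy with the variance of the solution, is due to Hanneke and Kontorovich \cite{HK26}. Here there is no bound on the norm of the solution or on the radius of the data, so the bits have to be revealed in a different order.

\begin{lemma}\label{lem:count}
Let $A$ and $U$ be disjoint finite sets of examples with $\bM_A\succ0$. Write $\|\cdot\|$ for $\|\cdot\|_{\bM_A}$ and $\|\cdot\|_*$ for its dual norm. Let $\mathcal B$ be a family of subsets of $U$. Suppose that each $B\in\mathcal B$ comes with a point $\bo^B$, and with $\bg_i^B\in\partial f_i(\bo^B)$ and $\rho_i^B\in[0,1]$ for $i\in U\setminus B$, such that $-\sum_{i\in U\setminus B}\bg_i^B\in\partial F_A(\bo^B)$ and
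\begin{align*}
&\bu_i^\top\bo^B\le0 &&\text{for } i\in B,\\
&\bu_i^\top\bo^B\ge\theta,\qquad \|\bu_i\|_*\|\bg_i^B\|_*\le\frac{\epsilon\theta}{3\Lambda}\,\rho_i^B &&\text{for } i\in U\setminus B .
\end{align*}
Then
\[
Z:=\sum_{B\in\mathcal B}\exp\Big(-2\epsilon|B|-\sum_{i\in U\setminus B}(\rho_i^B)^p\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Assume $\mathcal B\ne\emptyset$. Draw $B$ with probability proportional to its term in $Z$, and drop the superscripts. The entropy of $B$ is $\Ent(B)=\ln Z+2\epsilon E|B|+E\sum_{i\in U\setminus B}\rho_i^p$, so we must show
\begin{equation}\label{eq:goal}
\Ent(B)\le2\epsilon E|B|+E\sum_{i\in U\setminus B}\rho_i^p .
\end{equation}
We identify $B$ by queries of the form ``is $i\in B$?''. Conditionally on the answers so far, let $q_i=\Pr[i\in B]$ and $\Vcal=E\|\bo-E\bo\|^2$. Call $i$ \textit{open} if $0<q_i<1$. For open $i$, define under the same conditioning
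\[
\bd_i=E[\bo\mid i\notin B]-E[\bo\mid i\in B],\qquad \bar\rho_i=E[\rho_i\mid i\notin B].
\]
Put $n_i=\|\bu_i\|_*/\theta$ and $b=\epsilon/(3\Lambda)$. For open $i$ we have $\bu_i^\top\bd_i\ge\theta$, hence $n_i\|\bd_i\|\ge1$.

\medskip\noindent
1) \textit{The variance.} For a function $\bg$ of $B$, write
\[
\Cov(\bg,\bo)=E[\bg^\top(\bo-E\bo)]=\tfrac12E[(\bg-\bg')^\top(\bo-\bo')],
\]
where primes denote an independent copy. Set $\bg_i=\bm0$ for $i\in B$. By (\ref{eq:mono}), $\Vcal\le-\sum_{i\in U}\Cov(\bg_i,\bo)$. Convexity of $f_i$ gives $\Cov(\bg_i,\bo\mid i\notin B)\ge0$ when $q_i<1$. So $\Cov(\bg_i,\bo)\ge0$ if $i$ is not open. For open $i$, the law of total covariance gives
\[
\Cov(\bg_i,\bo)\ge q_i(1-q_i)\,E[\bg_i\mid i\notin B]^\top\bd_i\ge-q_i\,\frac{b\bar\rho_i}{n_i}\,\|\bd_i\| .
\]
Therefore, at every stage,
\begin{equation}\label{eq:var}
\Vcal\le b\sum_{i\text{ open}}q_i\,\bar\rho_i\,\|\bd_i\|/n_i .
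\end{equation}

\medskip\noindent
2) \textit{The queries.} Querying an open $i$ lowers $\Vcal$ in expectation by $q_i(1-q_i)\|\bd_i\|^2>0$, which we call the \textit{drop}. Define the \textit{price} of $i$ as $1/(\sqrt{\bar\rho_i}\,\|\bd_i\|^2)\in(0,\infty]$, and always query an open index of least price. While an open index exists we have $\Vcal>0$, so by (\ref{eq:var}) the least price is finite. After at most $|U|$ queries no index is open, and $B$ is determined.

For $q\in(0,1)$ and $x>0$, the inequality $\ln s\le s-1$ gives
\[
q\ln\frac1q=q^2\ln\frac1q+q(1-q)\ln\frac xq+q(1-q)\ln\frac1x\le(1-q)x+q(1-q)\ln\frac1x .
\]
Apply this to $(q_i,\bar\rho_i^{\,p})$ and to $(1-q_i,\epsilon)$. The entropy of the answer to a query is then at most
\[
(1-q_i)\bar\rho_i^{\,p}+\epsilon q_i+q_i(1-q_i)\ln\frac{1}{\epsilon\bar\rho_i^{\,p}} .
\]
Sum over the queries and take expectations. No index is queried twice. Hence the first terms contribute at most $E\sum_{i\in U\setminus B}\rho_i^p$ by Jensen's inequality, and the second terms at most $\epsilon E|B|$. Since $\ln s\le\sqrt s$, the last logarithm is at most $\Lambda/\sqrt{\bar\rho_i}$. By the chain rule for entropy, (\ref{eq:goal}) follows once we prove
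\begin{equation}\label{eq:cost}
E\sum_{\text{queries}}\text{price}\times\text{drop}\ \le\ \frac{\epsilon}{\Lambda}E|B|=3b\,E|B| .
\end{equation}

\medskip\noindent
3) \textit{The total cost.} For $y>0$, let $\tau_y$ be the first stage at which no open index has price at most $y$. Every query of price above $y$ is made at or after this stopping time, and the drops from $\tau_y$ onwards have expected sum $E[\Vcal_{\tau_y}]$. So the left-hand side of (\ref{eq:cost}) is at most $\int_0^\infty E[\Vcal_{\tau_y}]\,dy$.

Let $\varphi(x)=\min\{\sqrt x,x^2\}$. For $\rho\in[0,1]$ and $s\ge1$ we have $\rho s\le\varphi(\sqrt\rho\,s^2)$. At stage $\tau_y$, every open $i$ satisfies $\sqrt{\bar\rho_i}\,(n_i\|\bd_i\|)^2\le n_i^2/y$, and so $\bar\rho_in_i\|\bd_i\|\le\varphi(n_i^2/y)$. Also, the expectation of $q_i$ at stage $\tau_y$ is $\Pr[i\in B]$. Now (\ref{eq:var}) yields
\[
E[\Vcal_{\tau_y}]\le b\sum_{i:\,n_i>0}\Pr[i\in B]\;n_i^{-2}\varphi(n_i^2/y).
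\]
Since $\int_0^\infty n_i^{-2}\varphi(n_i^2/y)\,dy=\int_0^1y^{-1/2}dy+\int_1^\infty y^{-2}dy=3$, we obtain (\ref{eq:cost}).
\end{proof}

\subsection{Analysis}

We can now state the main result. It assumes neither separability nor any bound or moment condition on the features.

\begin{theorem}\label{thm:main}
Fix $\lambda_1,\lambda_2\ge0$, $C>0$, $\epsilon\in(0,1]$, $p\ge1$, $\theta>0$ and $\delta\in(0,1)$. Let $c=6(p+\ln(1/\epsilon))/\epsilon$ and
\[
K=\sum_{i=1}^m\min\Big\{1,\ \ \Ind[\gamma_i<\theta]+\Big(\frac{c\,a_i}{\theta}\Big)^p+\pi(\ell_i)\Big\}.
\]
For every distribution, with probability at least $1-\delta$, the LDM solution $\bw$ and every dual solution $\ba$ satisfy
\begin{equation}\label{eq:main}
R(\bw)\le\frac{e^{3\epsilon}}{m}\Big(K+\frac{40}{\epsilon}\ln\frac{3}{\epsilon\delta}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The dual solutions form a compact set on which $K$ is continuous, so it suffices to treat a measurable choice that minimizes $K$. Let $t=\epsilon/40$. For a training set $T$ of size $m$, put $\rho_i=ca_i/\theta$ and
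\[
\beta_i=\begin{cases}e^{-\rho_i^p}&\text{if }\gamma_i\ge\theta\text{ and }\rho_i\le1,\\ 0&\text{otherwise.}\end{cases}
\]
Call $V\subseteq T$ \textit{safe} if $\sum_{i\in V}\bv_i\bv_i^\top\preceq\frac12\bM_T$, and define
\[
W(T)=\sum_{V\subseteq T\text{ safe}}t^{|V|}(1-t)^{m-|V|}\prod_{i\in V}\beta_i .
\]

\medskip\noindent
1) \textit{A lower bound on $W$.} Let $t_i=t\beta_i/(1-t+t\beta_i)\le t$ and $\pi_i=\pi(\ell_i)$. Then $W(T)$ equals $\prod_i(1-t+t\beta_i)$ times the probability that a set with independent inclusion probabilities $t_i$ is safe. By Lemmas \ref{lem:form} and \ref{lem:metric},
\[
W(T)\ge\prod_i(1-t+t\beta_i)^{1-\pi_i}(1-t)^{\pi_i}\ge\prod_i(1-t)^{(1-\beta_i)(1-\pi_i)+\pi_i},
\]
where we used $1-tx\ge(1-t)^x$ for $x\in[0,1]$. Each exponent is at most $1$, and $1-\beta_i\le\Ind[\gamma_i<\theta]+\rho_i^p$. Hence
\begin{equation}\label{eq:W}
W(T)\ge(1-t)^K .
\end{equation}

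\medskip\noindent
2) \textit{A deterministic count.} Fix any $m+k$ examples, $k\ge0$. For $B\subseteq[m+k]$ of size $k$, let $T_B=[m+k]\setminus B$. Call $B$ \textit{bad} if LDM trained on $T_B$ errs on every example in $B$. We claim that for every $U\subseteq[m+k]$,
\begin{equation}\label{eq:U}
\sum_{\substack{B\subseteq U\text{ bad}\\ U\setminus B\text{ safe in }T_B}}e^{-2\epsilon k}\prod_{i\in U\setminus B}\beta_i(T_B)\le1 .
\end{equation}
Let $\mathcal B$ consist of the sets with a nonzero term, and assume that it is nonempty. Put $A=[m+k]\setminus U$. For each $B\in\mathcal B$ we have $A=T_B\setminus(U\setminus B)$, so safety gives $\bM_A\succeq\frac12\bM_{T_B}\succ0$. Thus the single metric $\bM_A$ serves for all of $\mathcal B$. Take $\bo^B$ and $\bg_i^B$ from Lemma \ref{lem:form} applied to $T_B$. Then
\[
\|\bu_i\|_{\bM_A^{-1}}\|\bg_i^B\|_{\bM_A^{-1}}\le2a_i(T_B)=\frac{\epsilon\theta}{3\Lambda}\,\rho_i(T_B).
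\]
The other hypotheses of Lemma \ref{lem:count} hold because $B$ is bad and $\beta_i(T_B)>0$ on $U\setminus B$. That lemma gives (\ref{eq:U}).

Multiply (\ref{eq:U}) by $t^{|U|}(1-t)^{m+k-|U|}$ and sum over $U$. Substituting $V=U\setminus B$, we get
\begin{equation}\label{eq:count}
(te^{-2\epsilon})^k\sum_{B\text{ bad}}W(T_B)\le1 .
\end{equation}

\medskip\noindent
3) \textit{Moments of the risk.} Now draw the $m+k$ examples i.i.d. Given $T_B$, the set $B$ is bad with probability equal to the $k$-th power of the risk. So each of the $\binom{m+k}{k}\ge m^k/k!$ sets $B$ contributes $E[W R(\bw)^k]$ to the expectation of the sum in (\ref{eq:count}), and
\[
E\Big[W\,\frac{(te^{-2\epsilon}mR(\bw))^k}{k!}\Big]\le1 .
\]
Multiply by $e^{-\epsilon k/2}$, sum over $k\ge0$, and use (\ref{eq:W}):
\[
E\Big[(1-t)^K\exp\big(te^{-5\epsilon/2}mR(\bw)\big)\Big]\le\frac1{1-e^{-\epsilon/2}}\le\frac3\epsilon .
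\]
By Markov's inequality, with probability at least $1-\delta$,
\[
te^{-5\epsilon/2}mR(\bw)\le K\ln\frac1{1-t}+\ln\frac{3}{\epsilon\delta}.
\]
Since $\ln\frac1{1-t}\le\frac t{1-t}\le te^{\epsilon/2}$, this gives (\ref{eq:main}).
\end{proof}

The next statement expresses the theorem through the quantities in (\ref{eq:zz}).

\begin{corollary}\label{cor:main}
Let $\epsilon\in(0,1]$ and $c=6(2+\ln(1/\epsilon))/\epsilon$. With probability at least $1-\delta$,
\begin{equation}\label{eq:cor}
R(\bw)\le\frac{e^{3\epsilon}}{m}\Big(|I_2|+2c\,h\sum_{i\in I_1}\alpha_i+h\big(2c\lambda_2+16c^2\lambda_1\sigma^2\big)+\sum_{i=1}^m\pi(\ell_i)+\frac{40}{\epsilon}\ln\frac3{\epsilon\delta}\Big).
\end{equation}
Moreover, there is an absolute constant $c_0$ such that, with probability at least $1-\delta$, if all $\gamma_i\ge1$ then
\begin{equation}\label{eq:hard}
R(\bw)\le\frac{c_0}{m}\Big(h\big(\|\bw\|^2+4\lambda_1\sigma^2\big)+\sum_{i=1}^m\pi(\ell_i)+\ln\frac e\delta\Big).
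\end{equation}
\end{corollary}

\begin{proof}
Take $p=2$ and $\theta=1$. For $x,x'\ge0$ we have $\min\{1,(x+x')^2\}\le2x+4x'^2$, as one sees from the cases $x\ge x'$ and $x<x'$. Since $\ell_i\le1$, an example with $\gamma_i\ge1$ contributes to $K$ at most
\[
2c(\alpha_i+\nu)h+4c^2\kappa(\gamma_i-\bar\gamma)^2h+\pi(\ell_i).
\]
Summing over $i\notin I_2$, and charging $1$ to each $i\in I_2$, gives (\ref{eq:cor}). If all $\gamma_i\ge1$, take $\epsilon=1$ and sum over all $i$. Then (\ref{eq:hard}) follows because, by (\ref{eq:kkt}),
\[
\sum_i(\alpha_i+\nu)\le\sum_i(\alpha_i+\nu)\gamma_i=\bw^\top\bQ\bw=\|\bw\|^2+4\lambda_1\sigma^2 .\qedhere
\]
\end{proof}

For $\lambda_1=\lambda_2=0$ we have $\ell_i=0$ and $h=\max_i\|\bz_i\|^2$. On a separable sample, the soft-margin solution equals the hard-margin one for all large $C$. So (\ref{eq:hard}) and Fatou's lemma recover the theorem of \cite{HK26}, up to the value of the constant. For $\lambda_1>0$, the squared radius is replaced by the smaller quantity $h$, at the cost of the margin variance and the leverage term.

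Larger exponents $p$ go beyond both forms. For $m\ge3$ and $p=\ln m$,
\begin{equation}\label{eq:threshold}
K\le2+\Big|\Big\{i:\ \gamma_i<\theta\ \text{ or }\ a_i>\frac{\theta}{ec}\ \text{ or }\ \ell_i>\frac1{8+4\ln m}\Big\}\Big|,
\end{equation}
because every other example contributes at most $2/m$.

\section{Case Study}

We now evaluate Theorem \ref{thm:main} on two families of distributions. Section \ref{sec:tight} shows that its charges cannot be substantially reduced, and Section \ref{sec:sep} compares it with SVM and with bounds in the Euclidean norm.

\subsection{Tightness}\label{sec:tight}

\begin{theorem}\label{thm:lower}
Fix $C>0$, $\lambda_1\ge0$ and $\lambda_2=0$. Let $L\ge1$, let $\psi\ge0$ be nondecreasing, and put
\[
\Psi=\sum_i\big(a_i+\psi(\ell_i)\big)\quad\text{if }\lambda_1>0,\qquad\qquad
\Psi=\sum_i\psi(a_i)\quad\text{if }\lambda_1=0 .
\]
Suppose that for every distribution and all $m$ and $\delta$, with probability at least $1-\delta$, every dual solution satisfies
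\[
mR(\bw)\le L\big(|\{i:\gamma_i<1\}|+\Psi+\ln(e/\delta)\big).
\]
Then $\psi(1/k)\ge e^{-bk}$ for all integers $k\ge k_0$, where $b$ and $k_0$ depend only on $L$.
\end{theorem}

\begin{proof}
Choose an integer $b\ge4L\ln(eb)$. For large $k$, put
\[
n=bk,\qquad d=\lfloor e^n(eb)^{-k}/2\rfloor\ge n+1,\qquad m=nd .
\]
Let $\bz=r\be_J$, with $J$ uniform on $[d]$ and $r^2>1/C$. Let $N_j$ be the number of training examples equal to $r\be_j$. The conditions (\ref{eq:kkt}) hold with $\bw=r^{-1}\sum_{j:N_j>0}\be_j$ and $\alpha_i=1/(r^2N_{J_i})$. All margins equal $1$, and the risk is the fraction of unseen coordinates.

If $\lambda_1=0$, then $a_i=1/N_{J_i}$. If $\lambda_1>0$, then $\ell_i\le1/N_{J_i}$, because $\bM\succeq N_{J_i}\bv_i\bv_i^\top$. In the latter case, on the $d'$ seen coordinates we have $\bQ=\bI+\kappa r^2\bm\Gamma$, where $\bm\Gamma\succeq0$ does not depend on $r$ and its kernel is spanned by the all-one vector. As $r\to\infty$, it follows that $h_{ii}/r^2\to1/d'$ and $\sum_ia_i\to1$. There are finitely many sequences $(J_i)$, so we can fix $r$ such that $\sum_ia_i\le2$ for all of them.

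Consider the event that exactly one coordinate is unseen and all others are seen at least $k$ times. On this event, in both cases, $mR(\bw)=n$ and $\Psi\le2+m\psi(1/k)$. A given coordinate is unseen with probability $(1-1/d)^m\ge e^{-n-1}$. Given that, every other count is binomial with mean at least $n$. By the Chernoff bound, it is below $k$ with probability at most $e^{-n}(en/k)^k\le1/(2d)$. So the event has probability at least
\[
\tfrac12de^{-n-1}\ge(eb)^{-k}/(8e)>e^{-4}(eb)^{-k}=:\delta .
\]
The assumed bound therefore holds for some sample in the event, which gives
\[
n\le L\big(m\psi(1/k)+k\ln(eb)+7\big)\le Lm\psi(1/k)+n/4+7L .
\]
For large $k$ we conclude that $\psi(1/k)\ge1/(2Ld)\ge e^{-bk}$.
\end{proof}

For $\lambda_1>0$, Theorem \ref{thm:main} with $\epsilon=p=\theta=1$ gives a bound of this form with $\psi=\pi$. So the leverage term cannot be dropped, and $e^{-\Theta(1/\ell)}$ is its correct form. For $\lambda_1=0$ and a large integer $p$, taking $\psi(a)=(ca)^p$ and $k=p$ forces $c\ge e^{-b}p$. So the linear growth of $c$ in $p$ is also necessary.

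\subsection{Comparison with SVM}\label{sec:sep}

The next distribution has one small feature that is always right, together with many large features that happen to separate the training set.

\begin{theorem}\label{thm:sep}
For each large $m$ there are a distribution and parameters $\lambda_1,\lambda_2$ such that, with probability $1-o(1)$, the following hold for every $C>0$.
\begin{enumerate}
\item[(a)] LDM has $K\le2$ for $\epsilon=\theta=1$ and $p=\ln m$. Thus the right-hand side of (\ref{eq:main}) is $O(\ln(e/\delta)/m)$.
\item[(b)] SVM has risk $\Omega(1/\ln^2m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=\lfloor m/(600\ln m)\rfloor$ and $\eta=d/(128m\ln m)$. Let $\bz=(1,m\bxi)$ with $\bxi=(s,\bze)$, where $s\in\{\pm1\}$ has $\Pr[s=-1]=\eta$, and $\bze$ is independent and uniform on $\{\pm1\}^d$. Take $\lambda_1=2d$ and $\lambda_2=2$.

\medskip\noindent
(a) The covariance of $\bxi$ is $\bS=\diag(4\eta(1-\eta),\bI)$. Both $\|\bxi\|^2_{\bS^{-1}}$ and $\|\bxi-E\bxi\|^2_{\bS^{-1}}$ are at most $d+1/\eta\le2d$. We use the matrix Chernoff inequality \cite{T12}: if independent positive semidefinite $n\times n$ matrices have norm at most $L$ and their expectations sum to $\bI$, then their sum has an eigenvalue below $1-u$ with probability at most $ne^{-u^2/(2L)}$, for $u\in(0,1)$. With $L=2d/m$ and $u=1/4$, it shows that
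\[
\frac1m\sum_i(\bxi_i-E\bxi)(\bxi_i-E\bxi)^\top\succeq\tfrac34\bS
\]
except with probability $(d+1)e^{-m/(64d)}=o(1)$. Also $E\|\bar\bxi-E\bxi\|^2_{\bS^{-1}}=(d+1)/m=o(1)$. Hence the sample covariance $\hat\bS$ satisfies $\hat\bS\succeq\bS/2$ with probability $1-o(1)$.

On this event, $h_{ij}=1+\bxi_i^\top\bP\bxi_j$ with $\bP=(m^{-2}\bI+8d\hat\bS)^{-1}\preceq\bS^{-1}/(4d)$. Thus $\|\bxi_i\|_{\bP}^2\le1/2$ and $h_{ij}\in[1/2,3/2]$. The pair $\ba=\bm0$, $\bw=2\bQ^{-1}\bar\bz$ has margins $\gamma_i=\frac2m\sum_jh_{ij}\in[1,3]$, so it satisfies (\ref{eq:kkt}). With $\kappa=8d/m$, we obtain
\[
\ell_i\le\frac1m+2\kappa\le\frac{17d}{m},\qquad
a_i\le\frac3m+2\sqrt{\frac{8d}m\cdot\frac{17d}m\cdot\frac32}\le\frac{32d}{m}.
\]
Here $c=6\ln m$, so $ca_i\le0.32<1/e$, and $\ell_i\le1/(8+4\ln m)$. By (\ref{eq:threshold}), $K\le2$.

\medskip\noindent
(b) Let $N=\{j:s_j=-1\}$. With probability $1-o(1)$ we have $|N|\le2\eta m$. The vector $\bu=(1,\frac2d\sum_{j\in N}\bze_j)$ has $\|\bu\|_1\le3m$ and
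\[
\bu^\top\bxi_i=1+\frac2d\sum_{j\in N\setminus\{i\}}\bze_j^\top\bze_i .
\]
Given $N$ and $\bze_i$, the last sum consists of at most $2\eta md$ independent signs. By Hoeffding's inequality, it is below $-d/4$ with probability at most $e^{-d/(64\eta m)}=m^{-2}$. So, with probability $1-o(1)$, $\bu^\top\bxi_i\ge1/2$ for all $i$.

For any $C$, the SVM solution is $\sum_i\alpha_i\bz_i$ with $\alpha_i\ge0$. Its margin on a new example is $w_0+\bv^\top\bxi$, where $w_0=\sum_i\alpha_i$ and $\bv=m^2\sum_i\alpha_i\bxi_i$. Since $\bu^\top\bv\ge m^2w_0/2$, we get $\|\bv\|_\infty\ge mw_0/6\ge w_0$. With probability at least $\eta/2$, the coordinate $s$ contributes a nonpositive amount to $\bv^\top\bxi$ and a fixed largest coordinate of $\bv$ contributes $-\|\bv\|_\infty$. Independently, the remaining coordinates have a nonpositive total with probability at least $1/2$. Hence the risk is at least $\eta/4=\Omega(1/\ln^2m)$.
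\end{proof}

The sample-dependent metric is essential in part (a). The examples have Euclidean norm above $m$, the LDM solution has norm at least $2$, and its margins are at most $3$. The complexity terms in the Euclidean margin bounds \cite{LS25,HK26} therefore exceed $1$. Likewise, replacing $h_{ii}$ in (\ref{eq:scores}) by the kernel diagonal $\|\bz_i\|^2$ would give $K=m$. The exponential form of $\pi$ is essential too: here $\sum_i\ell_i=1+\operatorname{tr}(8d\hat\bS\bP)\ge d/2$, so a bound with an additive effective dimension could certify no more than order $1/\ln m$.

\section{Related Work}

Zhang and Zhou \cite{ZZ13} stated (\ref{eq:zz}), and the same leave-one-out argument appears in their later work on the optimal margin distribution machine \cite{ZZ16}. It goes back to the bounds for SVM \cite{JH99,VC00}, where setting a multiplier to zero does delete the example. Kab\'an and Durrant \cite{KD17} derived an objective close to that of LDM from a bound based on random projections. Qian et al.\ \cite{QAZG22} bounded the risk through the margin mean and semi-variance, with a Euclidean Rademacher term and a remainder of order at least $m^{-1/2}$. Covariance-dependent metrics also underlie the second-order perceptron \cite{CCG05} and relative margin machines \cite{SJ10}.

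The closest high-probability result is that of Hanneke and Kontorovich \cite{HK26}, which concerns hard-margin SVM in a fixed norm. We borrow from it the reduction of moments of the risk to a count of deletion sets, and the entropy--variance method in Lemma \ref{lem:count}. Their argument uses a common norm for all deletion sets, whereas in LDM each deletion set has its own. Lemma \ref{lem:metric} and the average over $U$ in the proof of Theorem \ref{thm:main} overcome this difficulty. The bound of Larsen and Schalburg \cite{LS25} has a wider scope than ours, since it covers all halfspaces, but it cannot adapt to the metric.

Averaging a count over a random subset is a device of Clarkson and Shor \cite{CS89}. The barrier method is due to Batson, Spielman and Srivastava \cite{BSS12}. Lee and Sun \cite{LS15} and Cohen, Musco and Pachocki \cite{CMP16} gave randomized and online versions for constructing sparsifiers, while Lemma \ref{lem:metric} uses such a process as a change of measure. The distribution in Theorem \ref{thm:lower} comes from the missing mass problem \cite{MS00}.

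\section{Conclusions}

LDM estimates a metric and a predictor from the same examples, and its original leave-one-out bound does not account for this. We corrected that bound and proved a high-probability version in the estimated metric. The cost of estimating the metric is exponentially small in the inverse leverage of each example, and this form cannot be improved. We have not optimized the constants. In (\ref{eq:cor}), the coefficient of $|I_2|$ can be brought arbitrarily close to one, but that of $h\sum_{i\in I_1}\alpha_i$ then grows. Whether both can approach one with high probability, as they equal one in Theorem \ref{thm:exp}, is left open.

\end{document}
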